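# The Capacity of Adaptive Resilient Detection with Identical Noisy Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the detection of one of $M$ states from $m$ identical sensors with independent noise. Each sensor is asked a yes/no question about the state and returns a sample from one of two arbitrary distributions, at total variation distance $\tau>0$. An attacker who knows the state, the detector and all of the noise replaces up to $\varepsilon m$ measurements. When questions may depend on earlier measurements, we determine the capacity, i.e., the largest exponential growth rate of $M$ that allows reliable detection, for every pair of distributions and every $\varepsilon>0$. It is positive exactly when $\varepsilon<\tau/3$. Each lower rate is achieved with a bounded number of rounds of questions, and at each higher rate the probability of error tends to one. When questions are fixed in advance, the threshold drops to $\tau/4$. For this case we prove upper and lower bounds that meet in the limit of weak, smoothly parametrized sensors. We evaluate the results for Gaussian measurements.**

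## I. Introduction

A sensor network that monitors a plant or a power grid usually has to do more than raise an alarm. It has to say which component failed or where an intruder is, and the number of possible answers can be very large. Every sensor is noisy, and some may be controlled by an attacker. A designer therefore needs to know how many states the network can reliably tell apart.

Mo, Hespanha and Sinopoli [1] formulated a conservative model of such attacks for a binary state. The attacker knows the state, the detector and all $m$ measurements, and rewrites any $n$ of them. They showed that the data are useless if $n\ge m/2$, described the optimal detector through two sets at Hamming distance at least $2n+1$, and proved that a fixed $n$ costs nothing in error exponent.

We keep this attacker, take identical sensors, and let the state have $M=e^{Rm}$ values, with $n=\varepsilon m$. Each sensor is tasked with watching a set of states. Its measurement has law $\mu$ if the state lies in that set and law $\nu$ otherwise. We ask for the largest rate $R$ at which the probability of error can vanish.

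We first treat tasks that may depend on earlier measurements. Here we obtain the exact answer for all $\mu\ne\nu$ and $\varepsilon>0$:
$$C_{\rm ad}(\varepsilon)=\sup_{\lambda\ge0}\Big[\min\Big\{J(\lambda),\frac{\lambda\tau}{3}\Big\}-\lambda\varepsilon\Big].$$
The number $\tau$ is the total variation distance between $\mu$ and $\nu$. The function $J(\lambda)$ is the information one sensor can supply when its influence on the score of any state is limited to $\lambda$. The formula holds even though the attacker knows the future noise and can use it to steer the tasks.

We then treat tasks fixed in advance. We show that the capacity is positive for $\varepsilon<\tau/4$ and zero for $\varepsilon>\tau/4$. We do not determine it in general: without noise, that would be the classical problem of the best rate of a binary code with given distance. We do determine its leading term for weak, smoothly parametrized sensors, where random tasks turn out to be asymptotically optimal among all fixed tasks.

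### Related Work

For two states, Huber [2] showed that clipped likelihood ratios are minimax against independent contamination, and Rieder [3] studied the weak-signal version. Attackers who see the data are considered in [1], [4], [5]. Wang et al. [6] proposed assigning sensor tasks by a code in order to classify several states despite faults.

Our adaptive problem has two classical special cases. Without an attacker it is search with random errors [7]. Without noise it is the Rényi–Ulam game, whose capacity was found by Berlekamp [8] and Zigangirov [9] and vanishes at $\varepsilon=1/3$; see also [10]. Gupta, Guruswami and Zhang [11] approached that threshold in a bounded number of rounds by tracking a short list of candidates. Counting noise as additional lies does not solve our problem. It gives nothing for a binary sensor that errs a third of the time, and it discards the soft information in real measurements. Capacities against a jammer who knows the channel state are given in [12] for codes using secret shared randomness, which the model of [1] excludes. To our knowledge, the capacity with both noise and this attacker has not been determined before.

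Several of our tools are borrowed. The three-candidate attack comes from [8], [10], the list-size estimate from list decoding [13], and regularized maxima from online learning [14]. The strong converse uses the blowing-up method [15]. Our upper bound for fixed tasks extends the Elias–Bassalygo bound [16], and uses posterior sampling in the spirit of [17].

Section II states the problem. Sections III and IV treat adaptive and fixed tasks. Sections V and VI specialize to symmetric and Gaussian sensors, and Section VII concludes.

## II. Problem Formulation

The state $\theta$ is uniform on $\{1,\dots,M\}$. Sensor $i$ receives a *task* $A_i\subseteq\{1,\dots,M\}$. Its *mode* $x_i(\theta)$ is $+$ if $\theta\in A_i$ and $-$ otherwise. The noise of sensor $i$ is a pair $v_i=(v_i^+,v_i^-)\in\mathbb R^2$, and its clean measurement is
$$y_i=v_i^{x_i(\theta)}.$$
The pairs $v_1,\dots,v_m$ are i.i.d. and independent of $\theta$. Their marginals are Borel probability measures $W_+=\mu$ and $W_-=\nu$, and the joint law of a pair is arbitrary. We write $\mathrm{TV}(U,W)=\sup_E|U(E)-W(E)|$ and assume
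$$\tau\triangleq\mathrm{TV}(\mu,\nu)>0.$$
We also put $\bar W=(\mu+\nu)/2$. Logarithms are natural, and $D$ denotes relative entropy.

Let $y'$ be the received vector. Tasks are *adaptive* if $A_i$ is a Borel function of $y'_1,\dots,y'_{i-1}$, and *fixed* if they are constant. A *scheme* consists of tasks and a Borel detector $f:\mathbb R^m\to\{1,\dots,M\}$. We call $y'$ *admissible* for $(\theta,v)$ if
$$\big|\{i:\ y_i'\ne v_i^{x_i(\theta)}\}\big|\le n,$$
where the modes are those generated by $y'$. The worst-case probability of error is
$$P_e\triangleq P\big(f(y')\ne\theta\text{ for some }y'\text{ admissible for }(\theta,v)\big).\tag{1}$$
This event is a projection of a Borel set, and so it is universally measurable.

*Remark 1:* With $M=2$ and $A_i=\{1\}$, this is the problem of [1] for identical sensors and equal priors. Definition (1) lets the attacker plan the whole attack after seeing all of $v$.

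Let $0<\varepsilon\le1$. A rate $R>0$ is *achievable* if there are schemes with $M=\lceil e^{Rm}\rceil$, $n=\lfloor\varepsilon m\rfloor$ and $P_e\to0$. The capacities $C_{\rm ad}(\varepsilon)$ and $C_{\rm fix}(\varepsilon)$ are the suprema of the achievable rates for the two kinds of tasks, or zero if there are none.

For $\lambda\ge0$, a *score function* for mode $x$ is a Borel function $\varphi$ with
$$\int\varphi\,dW_x=0,\qquad \sup\varphi-\inf\varphi\le\lambda .$$
These functions form a convex set $\mathcal F_x(\lambda)$ and satisfy $|\varphi|\le\lambda$. Define
$$J(\lambda)\triangleq\sup_{p\in[0,1],\ \varphi_\pm\in\mathcal F_\pm(\lambda)}\ -\log\sup_y\big[pe^{\varphi_+(y)}+(1-p)e^{\varphi_-(y)}\big].\tag{2}$$

The next two lemmas are proved in the appendix. The first identifies $J$ as a penalized information radius.

*Lemma 1:* (a) For all probability measures $V,U_+,U_-$,
$$J(\lambda)\le\max_x\big[D(U_x\|V)+\lambda\,\mathrm{TV}(U_x,W_x)\big].\tag{3}$$
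(b) For all $\lambda,\eta>0$ there are $V,U_\pm$ with $|\log(dU_x/dV)|\le\lambda$ for which the right side of (3) is at most $J(\lambda)+\eta$.

(c) $J$ is continuous on $(0,\infty)$, and $0\le J\le\log2$. The ratio $J(\lambda)/\lambda$ is nonincreasing and tends to $\tau/2$ as $\lambda\downarrow0$.

By (c), the equation $J(\lambda)=\lambda\tau/3$ has a smallest positive solution $\lambda_*$, and $J(\lambda)\le\lambda\tau/3$ for all $\lambda\ge\lambda_*$.

*Lemma 2:* Suppose that schemes with $M=\lceil e^{Rm}\rceil$ and $n=\lfloor\varepsilon m\rfloor$ have $P_e\not\to1$. Then, along a subsequence of $m$, there are schemes with the same kind of tasks such that
$$\log M\ge Rm-o(m),\qquad n\ge\varepsilon m-o(m),\qquad P_e\to0.\tag{4}$$

## III. Capacity with Adaptive Tasks

*Theorem 1:* For all $\mu\ne\nu$ and $0<\varepsilon\le1$,
$$C_{\rm ad}(\varepsilon)=C^*(\varepsilon)\triangleq\sup_{\lambda\ge0}\Big[\min\Big\{J(\lambda),\frac{\lambda\tau}3\Big\}-\lambda\varepsilon\Big].\tag{5}$$
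More precisely:

1. If $0<R<C^*(\varepsilon)$, there are schemes whose probability of error is exponentially small in $m$ for every state. They choose their tasks in a number of rounds that does not depend on $m$.
2. If $R>C^*(\varepsilon)$, then $P_e\to1$ for every sequence of schemes.

In particular, $C_{\rm ad}(\varepsilon)>0$ if and only if $\varepsilon<\tau/3$.

*Remark 2:* The two terms of the minimum correspond to two situations. While many states remain plausible, progress is limited by information. When the attacker keeps three states tied, every question treats two of them alike, and progress is limited by $\tau/3$. The theorem says that the attacker gains nothing further by mixing these situations or by knowing the future noise.

Both halves of the proof use the following fact.

*Lemma 3:* Let $F$ be continuous and concave on a compact convex subset of Euclidean space, let $T>0$, and let $\zeta_*$ maximize $F_T(\zeta)=F(\zeta)-T\|\zeta\|^2/2$. If $\Delta$ is $G$-Lipschitz, then
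$$\max(F_T+\Delta)\le\max F_T+\Delta(\zeta_*)+\frac{G^2}{2T}.$$

*Proof:* At distance $d$ from $\zeta_*$, strong concavity gives $F_T\le F_T(\zeta_*)-Td^2/2$, while $\Delta\le\Delta(\zeta_*)+Gd$. Add these and maximize over $d$. ■

### A. Proof of Theorem 1, Part 1

The scheme keeps a score for each state. A few states with high scores are placed on a list and tasked individually. The others form a pool and are tasked by labels chosen in advance.

Choose $\lambda,c,\gamma>0$ such that
$$R+\lambda\varepsilon+6\gamma<c<\min\{J(\lambda),\lambda\tau/3\}.\tag{6}$$
By (2), there are probabilities $p_++p_-=1$ and $\varphi_\pm\in\mathcal F_\pm(\lambda)$ with
$$p_+e^{\varphi_+}+p_-e^{\varphi_-}\le e^{-c}.\tag{7}$$
Since $c<J(\lambda)$, we may take $\varphi_\pm$ to have finitely many values: round $\varphi_x-\inf\varphi_x$ down to a fine grid and recenter. Exchanging the names of the modes if necessary, we assume $p_+\ge1/2$.

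Choose a Borel set $E$ with $\mu(E)-\nu(E)=\tau$, and put
$$\chi_+=\lambda(\mathbb I_E-\mu(E)),\qquad \chi_-=\lambda(\nu(E)-\mathbb I_E).$$
Then $\chi_x\in\mathcal F_x(\lambda)$ and $\chi_++\chi_-=-\lambda\tau$. The functions $\varphi_\pm,\chi_\pm$ are constant on the cells of a finite partition of $\mathbb R$. Let $q$ be the number of cells.

An *individual rule* is a pair $(x,\psi)$, where $\psi$ is either $\varphi_x$ or $t\chi_x$ with $t\in[0,1]$. A *pool rule* is a triple $(p,\psi_+,\psi_-)$, where $p\in[0,1]$ and each $(x,\psi_x)$ is an individual rule. For a pool rule we write
$$\psi_0=\log\big(pe^{\psi_+}+(1-p)e^{\psi_-}\big),$$
so that $|\psi_0|\le\lambda$.

*Lemma 4:* Let $(\pi_0,\dots,\pi_k)$ be a probability vector with $\pi_j\le1/2$ for $j\ge1$. There are a pool rule and individual rules $(x_j,\psi_j)$, $1\le j\le k$, such that
$$\sum_{j=0}^k\pi_j\psi_j(y)\le-c\quad\text{for all }y.\tag{8}$$

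*Proof:* Suppose first that $\pi_0\ge1/2$, and put $u=1-\pi_0\le p_+$. Give every $j\ge1$ the rule $(+,\varphi_+)$. Give the pool the functions $\varphi_\pm$ and $p=(p_+-u)/\pi_0$. By concavity of the logarithm, the left side of (8) is at most
$$\log\big(ue^{\varphi_+}+(p_+-u)e^{\varphi_+}+p_-e^{\varphi_-}\big)\le-c.$$

Otherwise all weights are at most $1/2$, and $\{0,\dots,k\}$ splits into two groups of masses $a_+,a_-\ge1/3$. Indeed, either one weight is at least $1/3$ and forms a group by itself, or we collect weights until their sum first reaches $1/3$. Give group $x$ the rule $(x,\chi_x/(3a_x))$. For the pool, this is done by taking $p\in\{0,1\}$. The sum in (8) is then $(\chi_++\chi_-)/3=-\lambda\tau/3\le-c$. ■

The left side of (8) is Lipschitz in $p$ and the multipliers $t$, in the maximum norm, with a constant depending only on $\lambda$. We restrict these parameters to a fixed finite grid, at the price of replacing $-c$ in (8) by $-c+\gamma$. From now on there are finitely many rules, and their number does not depend on $m$.

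Fix integers $N\ge2$ and $B$ with
$$(N-1)\gamma>\log q,\qquad B\ge\max\{2N\lambda^2/\gamma^2,\ 2N\lambda/\gamma\}.$$
Divide the sensors into $B$ consecutive rounds of length at most $2m/B$. Fix labels $\xi_i(\theta)\in(0,1)$, to be chosen in Lemma 5. Initially all states are in the pool with score $s(\theta)=0$, and a *baseline* is set to $s_0=\log M+\gamma m$. Each round proceeds as follows.

- Form $\mathbf s\in\mathbb R^N$ from the scores of the listed states, with $s_0$ in all remaining coordinates. Find the maximizer $\pi$ in
$$\Psi(\mathbf s)=\max\Big\{\langle\pi,\mathbf s\rangle-\frac{\gamma m}2\|\pi\|^2:\ \pi\in[0,\tfrac12]^N,\ \sum_j\pi_j=1\Big\}.$$
- Merge the weights of the baseline coordinates into $\pi_0$. Choose the rules for the whole round by Lemma 4.
- At sensor $i$, a listed state with rule $(x,\psi)$ is assigned mode $x$ and adds $\psi(y_i')$ to its score. A pool state is assigned mode $+$ exactly when $\xi_i(\theta)<p$, and adds $\psi_{x_i(\theta)}(y_i')$. The baseline adds $\psi_0(y_i')$.
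- At the end of the round, every pool state with $s(\theta)>s_0$ moves permanently to the list.

The detector outputs a state with the largest final score. The next lemma ensures that $N$ coordinates suffice.

*Lemma 5:* For large $m$ there are labels for which at most $N-2$ states are ever listed, whatever vector is received.

*Proof:* Draw the labels independently and uniformly. Fix a sequence of $B$ pool rules and a sequence of $m$ cells. These determine the baseline at all times. They also determine, as a function of the labels of $\theta$, the score $\tilde s(\theta)$ that $\theta$ would have if it never left the pool.

At any time, $\mathbb E\,e^{\tilde s(\theta)-s_0}=e^{-\gamma m}/M$. By Markov's inequality, $\tilde s(\theta)$ exceeds the baseline at the end of some round with probability at most $Be^{-\gamma m}/M$. These events are independent across states. Hence at least $N-1$ of them occur with probability at most $(Be^{-\gamma m})^{N-1}$.

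There are $O(q^m)$ choices of the two sequences, and $(N-1)\gamma>\log q$. A union bound completes the proof. ■

*Lemma 6:* For every received vector, at most one state has final score above $\log M-(c-5\gamma)m$.

*Proof:* Initially $\Psi\le\log M+\gamma m$. A round of length $\ell$ changes $\mathbf s$ by a vector $\boldsymbol\delta$ with
$$\langle\pi,\boldsymbol\delta\rangle\le-(c-\gamma)\ell,\qquad\|\boldsymbol\delta\|^2\le N\lambda^2(2m/B)^2.$$
By Lemma 3, the total change of $\Psi$ from these updates is at most
$$-(c-\gamma)m+\frac{2N\lambda^2m}{\gamma B}\le-(c-2\gamma)m.$$

A newly listed state was not above the baseline at the start of the round. Listing it therefore raises one coordinate by at most $4\lambda m/B$, and raises $\Psi$ by at most half as much. All listings together add at most $2N\lambda m/B\le\gamma m$. At the end, then, $\Psi\le\log M-(c-4\gamma)m$.

Putting weight $1/2$ on the two largest coordinates shows that the second largest is at most $\Psi+\gamma m/4$. At least two coordinates equal $s_0$, so this bound also holds for $s_0$ and for every pool state. ■

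*Proof of Part 1:* Fix the true state $\theta$. Its *schedule* records, for each round, the pool rule or individual rule applied to it. The number of possible schedules does not depend on $m$.

A given schedule determines modes $x_i$ and functions $\psi^{(i)}\in\mathcal F_{x_i}(\lambda)$. By Hoeffding's inequality,
$$P\Big(\sum_i\psi^{(i)}(v_i^{x_i})<-\gamma m\Big)\le e^{-2\gamma^2m/\lambda^2}.$$
Outside an event of exponentially small probability, this sum is therefore at least $-\gamma m$ for all schedules simultaneously. This includes any schedule that the attacker can induce.

Each manipulation changes one term by at most $\lambda$. Thus, for every admissible $y'$, the final score of $\theta$ is at least $-\gamma m-\lambda n$. By (6), this exceeds the level in Lemma 6 for large $m$, so the detector outputs $\theta$. ■

### B. Proof of Theorem 1, Part 2

By Lemma 2, it suffices to rule out (4). The attack has two phases. The first slows the flow of information and stops just before the state can be identified. The second plays three plausible states against each other.

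The function $C^*$ is finite and convex on $[0,\infty)$, and hence continuous at $\varepsilon$. Choose $\varepsilon_0\in(0,\varepsilon)$, $\eta\in(0,0.05)$ and $L>\lambda_*$ such that
$$\rho\triangleq C^*(\varepsilon_0)+3\eta<R,\qquad\varepsilon_1\triangleq\varepsilon_0+1/L<\varepsilon .$$
Define
$$\hat J(\lambda)=\inf_{0\le e\le1}\,[C^*(e)+\lambda e].$$
This function is concave, nondecreasing and 1-Lipschitz. By (5), $\hat J(\lambda)\ge\min\{J(\lambda),\lambda\tau/3\}$. Consequently,
$$J(\lambda)\le\hat J(\lambda)\le C^*(\varepsilon_0)+\lambda\varepsilon_0\qquad(\lambda\ge\lambda_*).\tag{9}$$

Fix a finite $\eta$-net of $[\lambda_*,L]$. For each of its points $\lambda$, take $V^\lambda,U^\lambda_\pm$ from Lemma 1(b). Divide the sensors into blocks of length $b=\lceil m^{1/3}\rceil$, the last one possibly shorter.

In the first phase, sensor $i$ is attacked using a net point $\lambda_i$ that is constant on each block. If the true mode is $x$, the attacker draws $y_i'\sim U_x^{\lambda_i}$, maximally coupled with $y_i\sim W_x$. Put
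$$\iota_i=\log\frac{dU_x^{\lambda_i}}{dV^{\lambda_i}}(y_i'),\quad k_i=\mathbb I_{y_i'\ne y_i},\quad I_t=\sum_{i\le t}\iota_i,\quad K_t=\sum_{i\le t}k_i,$$
and
$$F^t(\lambda)=I_t+\lambda(K_t-\varepsilon_0m)+(m-t)\hat J(\lambda).$$
For the block starting after time $t$, the attacker uses a net point within $\eta$ of the maximizer of $F^t(\lambda)-\sqrt m\,\lambda^2/2$ on $[\lambda_*,L]$.

The phase stops at the first block end $S$ with $I_S\ge\rho m$, or at $S=m$ if there is none. Write $Z=(S,y_1',\dots,y_S')$.

*Lemma 7:* With probability tending to one,
$$K_S+(m-S)\tau/3\le\varepsilon_1m.\tag{10}$$

*Proof:* The increment
$$\Delta_i(\lambda)=F^i(\lambda)-F^{i-1}(\lambda)=\iota_i+\lambda k_i-\hat J(\lambda)$$
is uniformly bounded and 1-Lipschitz on $[\lambda_*,L]$. By Lemma 1(b) and (9), the conditional mean of $\Delta_i(\lambda_i)$ given $\theta$ and the past is at most $\eta$. The conditional mean of $\iota_i$ is a relative entropy and so is nonnegative. By Azuma's inequality and a union bound over times, with probability tending to one,
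$$\sum_{i\le S}\Delta_i(\lambda_i)\le\eta m+m^{2/3},\qquad I_S\ge-\eta m .$$

Each $F^t$ is concave, and $F^0\le mC^*(\varepsilon_0)$ by (9). Apply Lemma 3 to each block, with $T=\sqrt m$ and $G=b$. Rounding to the net costs at most $\eta m$ in total. The terms $b^2/(2T)$ sum to $o(m)$, and the regularizer is $o(m)$. Hence, for large $m$,
$$F^S(\lambda)\le\rho m\quad\text{for all }\lambda\in[\lambda_*,L].$$

If $I_S\ge\rho m$, take $\lambda=\lambda_*$. Since $\hat J(\lambda_*)\ge\lambda_*\tau/3$, we obtain (10), even with $\varepsilon_0$ in place of $\varepsilon_1$. Otherwise $S=m$, and $\lambda=L$ gives $L(K_m-\varepsilon_0m)\le(\rho+\eta)m\le m$. This is again (10). ■

*Lemma 8:* $\sup_g P(g(Z)=\theta)\to0$, where $g$ ranges over Borel functions.

*Proof:* Fix a value $t$ of $S$ and a sequence $\sigma=(\lambda_1,\dots,\lambda_t)$. Since $\sigma$ is constant on blocks, there are $e^{o(m)}$ such choices.

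Suppose $\theta=j$. If $\sigma$ were prescribed in advance, $(y_1',\dots,y_t')$ would have density $e^{I_t}$ with respect to $V^\sigma=\prod_{i\le t}V^{\lambda_i}$. The actual process agrees with this one on the event that it selects $t$ and $\sigma$. On that event, $I_t\le\rho m+bL$. Since $V^\sigma$ does not depend on $j$,
$$P(g(Z)=\theta)\le\sum_{t,\sigma}\frac{e^{\rho m+bL}}M\sum_jV^\sigma\big(g(t,\cdot)=j\big)\le\frac{e^{\rho m+o(m)}}M\to0.\qquad■$$

*Proof of Part 2:* Given $Z$, draw three conditionally independent copies of $(\theta,v_1,\dots,v_S)$, with states $\theta^1,\theta^2,\theta^3$. Two of these states coincide with probability at most $\mathbb E\max_jP(\theta=j\mid Z)$. By Lemmas 7 and 8, with probability tending to one, the three states are distinct and all three copies satisfy (10).

We now extend the copies using one common received vector. At each sensor $i>S$, choose a reference mode $x$ by the rule below and draw $y_i'\sim W_x$. A copy whose mode is $x$ takes $y_i'$ as its clean measurement. Any other copy is *overruled*: its clean measurement has the law of the other mode and is maximally coupled with $y_i'$, so the two differ with probability $\tau$.

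In each copy, draw the unused coordinate of $v_i$ from its conditional law given the used one. Each new noise pair then has the correct law given the past. Thus each completed copy has exactly the law of $(\theta,v)$.

If $S<m$, let $d=\lceil(m-S)/3\rceil$. Use the majority of the three modes until two copies have each been overruled at least $d$ times. From then on, use the mode of the second copy to reach $d$.

We claim that two copies are overruled at most $d$ times. This is clear if the switch never occurs. If it occurs, the copy being followed ends with count $d$. A majority step overrules at most one copy. So if the third copy has count $d'$ at the switch, at least $2d+d'$ steps have passed, and its final count is at most $m-S-2d\le d$.

By Azuma's inequality, with probability tending to one, the number of manipulations in each copy after time $S$ is at most $\tau$ times its count plus $m^{2/3}$. By (10), two copies then need at most $\varepsilon_1m+o(m)\le n$ manipulations in total.

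The same $y'$ is thus admissible for two distinct states, and $f(y')$ is wrong for at least one of them. Therefore $3P_e\ge1-o(1)$, which contradicts (4). ■

## IV. Capacity with Fixed Tasks

Define
$$\Phi(\varepsilon)\triangleq\sup_{\lambda\ge0}\,[J(\lambda)-\lambda\varepsilon].$$
By Lemma 1(c), $\Phi(\varepsilon)>0$ exactly when $\varepsilon<\tau/2$.

For probability measures $U_\pm$, let $u_\pm,w_\pm$ be densities of $U_\pm,W_\pm$ with respect to a common measure. With the convention $0/0=0$, put
$$\Xi(U)\triangleq\sup_{0<p<1}2p(1-p)\int\frac{u_-(u_+-w_+)^++u_+(u_--w_-)^+}{pu_++(1-p)u_-}.\tag{11}$$

*Theorem 2:* For all $\mu\ne\nu$ and $0<\varepsilon\le1$:

1. $C_{\rm fix}(\varepsilon)\ge\Phi(2\varepsilon)$.
2. Let $V,U_\pm$ be probability measures with $\log(dU_x/dV)$ bounded and $\Xi(U)<2\varepsilon$. If $R>\max_xD(U_x\|V)$, then $P_e\to1$ for every sequence of schemes with fixed tasks.

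In particular, $C_{\rm fix}(\varepsilon)$ is positive for $\varepsilon<\tau/4$ and zero for $\varepsilon>\tau/4$.

These bounds meet for weak sensors. Let $W_\pm$ depend on a signal strength $a>0$, and assume the following.

**(H1)** There are a probability measure $W_0$ and a nonzero $g\in L^1(W_0)$ of mean zero such that $W_\pm-(1\pm ag)W_0$ has total variation norm $o(a)$ as $a\downarrow0$.

Write $\mathbb E_0$ for expectation under $W_0$. For $0<\kappa<\mathbb E_0|g|/2$, let $g_\kappa$ be $g$ clipped to $[\alpha,\beta]$, where $\alpha<0<\beta$ solve
$$\mathbb E_0(g-\beta)^+=\mathbb E_0(\alpha-g)^+=\kappa.$$
For larger $\kappa$, put $g_\kappa=0$. Then $g_\kappa$ is bounded, $\mathbb E_0g_\kappa=0$ and $\mathbb E_0|g-g_\kappa|\le2\kappa$. The clipping levels vary continuously with $\kappa$ and shrink to zero at $\mathbb E_0|g|/2$. Hence
$$H(\kappa)\triangleq\tfrac12\mathbb E_0\,g_\kappa^2$$
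is continuous on $(0,\infty)$.

*Theorem 3:* Under (H1), for every $\kappa>0$,
$$\lim_{a\downarrow0}\frac{C_{\rm fix}(\kappa a)}{a^2}=\lim_{a\downarrow0}\frac{\Phi(2\kappa a)}{a^2}=H(2\kappa).$$

*Remark 3:* Under (H1), $\tau\sim a\,\mathbb E_0|g|$, so $\varepsilon=\kappa a$ is the scale on which the attack matters. The lower bound is obtained with independent random tasks. Theorem 3 says that no other fixed tasks improve its leading term.

### A. Proof of Theorem 2

For Part 1, let $0<R<\Phi(2\varepsilon)$. Choose $\lambda,c,\gamma>0$ with $R+2\lambda\varepsilon+2\gamma<c<J(\lambda)$, and take $p_\pm,\varphi_\pm$ satisfying (7). Draw all modes $x_i(j)$ independently with probabilities $p_\pm$. The detector maximizes $\sum_i\varphi_{x_i(j)}(y_i')$ over $j$.

On clean data, the true score is at least $-\gamma m$ with probability tending to one. By (7), the exponential of any false score has mean at most $e^{-cm}$. Hence all false scores are below $(R-c+\gamma)m$ with probability at least $1-e^{-\gamma m}$. An attack moves each score by at most $\lambda n$, which cannot close the gap. The average of $P_e$ over tasks tends to zero, so some choice of tasks succeeds.

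For Part 2, we again rule out (4). Given $\theta$, draw independent $\tilde y_i\sim U_{x_i(\theta)}$. Let $\theta^1,\theta^2$ be conditionally independent samples from the posterior of $\theta$ given $\tilde y$.

Fix $\rho$ strictly between $\max_xD(U_x\|V)$ and $R$, and put $I=\sum_i\log(dU_{x_i(\theta)}/dV)(\tilde y_i)$. By a change of measure to $V^m$, any guess of $\theta$ from $\tilde y$ is correct with probability at most
$$P(I>\rho m)+e^{\rho m}/M.$$
This tends to zero by Hoeffding's inequality. Hence $P(\theta^1=\theta^2)\to0$.

Let $\mathcal K_x$ be the maximal coupling kernel from $U_x$ to $W_x$. It moves a point with probability $e_x=(u_x-w_x)^+/u_x$. Independently over $i$, draw $y_i^j$ from $\mathcal K_{x_i(\theta^j)}(\tilde y_i,\cdot)$ for $j=1,2$, using *the same draw* whenever the two modes agree. Each $(\theta^j,y^j)$ has the law of $(\theta,y)$.

Put $\pi_i=P(x_i(\theta)=+\mid\tilde y)$. Then
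$$P(y_i^1\ne y_i^2)\le\mathbb E\big[2\pi_i(1-\pi_i)(e_++e_-)(\tilde y_i)\big].$$
By Jensen's inequality, the right side does not decrease if $\pi_i$ is replaced by
$$\mathbb E[\pi_i\mid\tilde y_i]=\frac{pu_+}{pu_++(1-p)u_-}(\tilde y_i),\qquad p=\frac{|A_i|}M.$$
Since $\tilde y_i$ has density $pu_++(1-p)u_-$, the result is at most $\Xi(U)$.

By Markov's inequality, $y^1$ and $y^2$ differ in at most $2n$ places with probability at least $1-\Xi(U)/(2\varepsilon)-o(1)$. As in [1, Lemma 3], a vector that takes half of these entries from each is admissible for both. Thus
$$2P_e\ge1-\frac{\Xi(U)}{2\varepsilon}-o(1),$$
which contradicts (4).

Finally, $U_\pm=V=\bar W$ gives $\Xi(U)=\tau/2$ and zero relative entropy. Together with Part 1, this proves the threshold statement. ■

### B. Proof of Theorem 3

For the lower bound we may assume $2\kappa<\mathbb E_0|g|/2$. Let $h=g_{2\kappa}$, with clipping interval of length $\omega$. The equations for the clipping levels give $\mathbb E_0[h(g-h)]=2\kappa\omega$.

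The functions $\log(1\pm ah)$ have oscillation at most $\lambda=a\omega+O(a^2)$. By (H1),
$$\int\log(1\pm ah)\,dW_\pm=a^2\Big(\mathbb E_0[hg]-\tfrac12\mathbb E_0h^2\Big)+o(a^2)=a^2\big(H(2\kappa)+2\kappa\omega\big)+o(a^2).$$
Center these two functions and use them in (2) with $p=1/2$. Since $1+ah$ and $1-ah$ average to one, $J(\lambda)$ is at least the smaller of the two integrals. Subtracting $2\kappa a\lambda$ gives
$$C_{\rm fix}(\kappa a)\ge\Phi(2\kappa a)\ge a^2H(2\kappa)+o(a^2).$$

For the upper bound, fix $0<\kappa'<\kappa$. Take $V=W_0$ and $U_\pm=(1\pm ag_{2\kappa'})W_0$. Then
$$D(U_\pm\|V)=a^2H(2\kappa')+o(a^2),\qquad\mathrm{TV}(U_\pm,W_\pm)\le2\kappa'a+o(a).$$
The ratios $u_\pm/(pu_++(1-p)u_-)$ in (11) are uniformly $1+O(a)$, and $2p(1-p)\le1/2$. Hence $\Xi(U)\le2\kappa'a+o(a)<2\kappa a$ for small $a$. Theorem 2 gives $\limsup C_{\rm fix}(\kappa a)/a^2\le H(2\kappa')$. Let $\kappa'\uparrow\kappa$. ■

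## V. Symmetric Sensors

Suppose that $\nu$ is the image of $\mu$ under $y\mapsto-y$. Then $W_\pm=(1\pm r)\bar W$ for an odd function $r$ with values in $[-1,1]$. For $\lambda>0$, let $t=\tanh(\lambda/2)$ and let $r_\lambda$ be $r$ clipped to $[-t,t]$. This amounts to clipping the log-likelihood ratio at $\pm\lambda$. Define
$$z_\lambda=\frac12\int|r-r_\lambda|\,d\bar W,\qquad R_\lambda=\int(1+r_\lambda)\log(1+r_\lambda)\,d\bar W .$$

*Corollary 1:* For symmetric sensors, $J(\lambda)=R_\lambda+\lambda z_\lambda$. For $0<\varepsilon\le\tau/3$,
$$C_{\rm ad}(\varepsilon)=\begin{cases}R_\lambda&\text{if }\varepsilon=z_\lambda\text{ with }\lambda\ge\lambda_*,\\ \lambda_*(\tau/3-\varepsilon)&\text{if }\varepsilon\ge z_{\lambda_*}.\end{cases}\tag{12}$$
Moreover, for every $\lambda>0$,
$$C_{\rm fix}(\varepsilon)\ge R_\lambda\ \text{ if }\ 2\varepsilon\le z_\lambda,\qquad C_{\rm fix}(\varepsilon)\le R_\lambda\ \text{ if }\ 2\varepsilon>(1+t)z_\lambda.\tag{13}$$

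*Proof:* The functions $\log(1\pm r_\lambda)$ have oscillation at most $\lambda$ and mean $R_\lambda+\lambda z_\lambda$ under $W_\pm$. Centering them and taking $p=1/2$ in (2) gives $J(\lambda)\ge R_\lambda+\lambda z_\lambda$.

Lemma 1(a), with $V=\bar W$ and $U_\pm=(1\pm r_\lambda)\bar W$, gives
$$J(\lambda')\le R_\lambda+\lambda'z_\lambda\quad\text{for all }\lambda'\ge0.$$
This proves the formula for $J$ and shows that $\Phi(z_\lambda)=R_\lambda$. It also shows that the supremum in (5) is attained at $\lambda$ in the first case of (12), and at $\lambda_*$ in the second.

For the same $U_\pm$, substituting $s=2p-1$ in (11) gives
$$\Xi(U)=\sup_{|s|<1}\frac{1-s^2}{1-s^2t^2}\,(1+t)z_\lambda=(1+t)z_\lambda .$$
Theorem 2 now yields (13). ■

*Example:* Consider a sensor that reports $\pm1$ and errs with probability $\delta<1/2$, and let $h_b$ be the binary entropy. Then (12) is the curve $\log2-h_b(\delta+\varepsilon)$, followed by a straight segment that reaches zero at $\varepsilon=(1-2\delta)/3$. For $\delta=0$ we get $\lambda_*=3\log\frac{1+\sqrt5}2$ and recover [8], [9], while (13) reduces to the Gilbert–Varshamov and Elias–Bassalygo bounds.

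Table I collects the results.

| Tasks | Sensors | Capacity | Threshold in $\varepsilon$ |
|---|---|---|---|
| Adaptive | Any $\mu\ne\nu$ | Exactly $C^*(\varepsilon)$ | $\tau/3$ |
| Fixed | Any $\mu\ne\nu$ | At least $\Phi(2\varepsilon)$; upper bound in Theorem 2 | $\tau/4$ |
| Fixed | (H1), $\varepsilon=\kappa a$, $a\downarrow0$ | $a^2H(2\kappa)+o(a^2)$ | $\tau/4$ |

TABLE I: Capacity of identical sensors under integrity attacks

## VI. I.I.D. Gaussian Case

As in [1, Section VII], let $W_\pm=\mathcal N(\pm a,1)$, and let $Q$ be the standard Gaussian tail function. Then $\tau=1-2Q(a)$ and $r(y)=\tanh(ay)$. Writing $\lambda=2a\beta$ and $[y]_\beta$ for $y$ clipped to $[-\beta,\beta]$, Corollary 1 gives
$$J(\lambda)=\log2-\int\log\big(1+e^{-2a[y]_\beta}\big)\,d\mu(y),\qquad z_\lambda=\frac{Q(\beta-a)-e^\lambda Q(\beta+a)}{1+e^\lambda}.$$
With (12), this determines the adaptive capacity at every signal strength. For $a=1$, the capacity vanishes when about $22.8\%$ of the sensors are compromised if tasks are adaptive, and at about $17.1\%$ if they are fixed.

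Assumption (H1) holds with $W_0=\mathcal N(0,1)$ and $g(y)=y$. For $0<\kappa<1/\sqrt{8\pi}$, Theorem 3 reads
$$\lim_{a\downarrow0}\frac{C_{\rm fix}(\kappa a)}{a^2}=\frac12-Q(\beta)-2\kappa\beta,\qquad\text{where}\quad\frac{e^{-\beta^2/2}}{\sqrt{2\pi}}-\beta Q(\beta)=2\kappa .$$

The bounds also give the order of $C_{\rm fix}$ near its threshold for every fixed $a$. Since $r\ne0$ almost everywhere, $z_\lambda=(\tau-t)/2+o(t)$ and $R_\lambda=t^2/2+o(t^2)$ as $t\downarrow0$. Substituting in (13) gives, as $d\downarrow0$,
$$(8-o(1))\,d^2\le C_{\rm fix}(\tau/4-d)\le\frac{8+o(1)}{(1-\tau)^2}\,d^2 .$$

## VII. Conclusion

For identical two-mode sensors with adaptive tasks, we found the exact exponential number of states that can be detected against a fully informed attacker. Bounded scores and a bounded number of rounds achieve every rate below capacity, and a two-phase attack defeats every higher rate. For fixed tasks we found the threshold $\tau/4$ and, under (H1), the leading term of the capacity for weak sensors. The fixed-task capacity at a given signal strength is left open, as is the case of non-identical sensors.

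## VIII. Appendix

### A. Proof of Lemma 1

(a) For $\varphi\in\mathcal F_x(\lambda)$, the variational formula for relative entropy gives
$$\log\int e^\varphi dV\ge\int\varphi\,dU_x-D(U_x\|V)\ge-\lambda\,\mathrm{TV}(U_x,W_x)-D(U_x\|V).$$
The supremum over $y$ in (2) is at least the average under $V$, and (3) follows.

(b) The densities $dW_\pm/d\bar W$ lie in $[0,2]$. Hence there is a finite Borel partition into cells of positive $\bar W$-measure such that averaging these densities over cells gives measures $W_x'$ with $\mathrm{TV}(W_x',W_x)\le\eta/\lambda$. For the rest of (b), functions and $\bar W$-densities are constant on cells. Such functions have the same integrals under $W_x$ and $W_x'$.

Let $\mathcal H$ be the convex hull of the functions $e^\varphi$ with $\varphi\in\mathcal F_+(\lambda)\cup\mathcal F_-(\lambda)$. It is compact and finite-dimensional. By convexity of the exponential, each $h\in\mathcal H$ dominates some $pe^{\varphi_+}+(1-p)e^{\varphi_-}$, so $\max h\ge e^{-J(\lambda)}$. The minimax theorem provides a probability measure $V$ with
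$$\int e^\varphi dV\ge e^{-J(\lambda)}\quad\text{for all such }\varphi.\tag{14}$$

Fix $x$. Let $\varphi$ maximize $\int\varphi\,dW_x'-\log\int e^\varphi dV$ over functions of oscillation at most $\lambda$. Adding a constant does not change this objective, so the maximum is attained with $\varphi\in\mathcal F_x(\lambda)$. Define $dU_x=e^\varphi dV/\int e^\varphi dV$. Then $|\log(dU_x/dV)|\le\lambda$.

First-order optimality says that $\varphi$ also maximizes $\psi\mapsto\int\psi\,d(W_x'-U_x)$ over functions of oscillation at most $\lambda$. That maximum is $\lambda\,\mathrm{TV}(U_x,W_x')$, so $\int\varphi\,dU_x=-\lambda\,\mathrm{TV}(U_x,W_x')$. By (14),
$$D(U_x\|V)+\lambda\,\mathrm{TV}(U_x,W_x')=-\log\int e^\varphi dV\le J(\lambda).$$
Replacing $W_x'$ by $W_x$ costs at most $\eta$.

(c) Clearly $J$ is nonnegative and nondecreasing. For $0<s\le1$, Jensen's inequality gives
$$pe^{s\varphi_+}+(1-p)e^{s\varphi_-}\le\big(pe^{\varphi_+}+(1-p)e^{\varphi_-}\big)^s,$$
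so $J(s\lambda)\ge sJ(\lambda)$. Thus $J(\lambda)/\lambda$ is nonincreasing, and the two monotonicity properties imply continuity.

In (3), take $V=\bar W$. The choice $U_x=W_x$ gives $J\le\log2$, and $U_x=\bar W$ gives $J(\lambda)\le\lambda\tau/2$. Finally, the functions $\chi_\pm$ of Section III-A satisfy
$$\tfrac12(e^{\chi_+}+e^{\chi_-})=e^{-\lambda\tau/2}\cosh\frac{\chi_+-\chi_-}2\le e^{-\lambda\tau/2+\lambda^2/2}.$$
Hence $J(\lambda)\ge\lambda\tau/2-\lambda^2/2$, which gives the limit. ■

### B. Proof of Lemma 2

Along a subsequence, $1-P_e\ge\delta$ for some $\delta>0$. At least $\delta M/2$ states then have conditional probability of success at least $\delta/2$. Keep only these states, and redefine $f$ arbitrarily where it outputs a discarded one.

For each retained $\theta$, choose a compact set $G_\theta$ of noise vectors, of probability at least $\delta/4$, on which no admissible vector causes an error. Let $d(v,G_\theta)$ be the least number of pairs $v_i$ that must be changed to reach $G_\theta$. This is a Borel function, and changing one pair changes it by at most one.

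By the bounded differences inequality [18], $d(v,G_\theta)$ deviates from its mean by $u$ or more with probability at most $2e^{-2u^2/m}$. Since it vanishes with probability at least $\delta/4$, its mean is $O(\sqrt m)$. Thus $d(v,G_\theta)\le k\triangleq\lceil m^{2/3}\rceil$ with probability tending to one, uniformly in $\theta$.

Suppose $v$ is within distance $k$ of $\bar v\in G_\theta$, and $y'$ is admissible for $(\theta,v)$ with budget $n-k$. The modes depend only on $\theta$ and $y'$. Hence $y'$ is admissible for $(\theta,\bar v)$ with budget $n$, and $f(y')=\theta$. The restricted scheme, with budget $n-k$, satisfies (4). ■
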